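# Score Centering Without KL: Matching Worst-Case Bounds in the Response Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Score centering (SC) improves a policy by fitting a token-level surrogate on data from a periodically refreshed sampler. For responses of $H$ tokens, Bai et al. (2026a) show that SC inside a token log-ratio trust region matches best-of-$N$ sampling to error $\epsilon$ with $\widetilde O(H)$ refreshes and a response budget proportional to $H^3$. They obtain smaller upper bounds with a KL penalty, which leaves open whether the penalty is needed.

We determine the worst-case cost of the unregularized method in their setting of deterministic token trees and binary rewards. At sufficiently small inverse-polynomial fitting error, $\widetilde\Theta(\sqrt H)$ refreshes are necessary and sufficient. We then study exact empirical fitting on pairs of responses, over a model of covering dimension $d$ that nearly contains each population update. The response cost is $\widetilde\Theta(dH^{3/2}N/\epsilon)$ for models that can be fitted separately on each prompt, and $\widetilde\Theta(dH^{3/2}N^2/\epsilon^2)$ in general. The sample lower bounds assume $\log(NH/\epsilon)\lesssim d\lesssim H$, $\epsilon\ge e^{-N}$, and a solver that does not move when all sampled advantages vanish. They hold for every importance-weight clipping rule and for adaptively chosen batch sizes and radii at most one.

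On the same instances, Regularized Score Centering (RSC) with KL coefficient $2$ needs only $O(\log(N/\epsilon))$ refreshes and $\widetilde O(dN/\epsilon)$ responses.

| | No KL: earlier upper bound | No KL: our upper and lower bound | RSC on our hard instances |
|---|---|---|---|
| Refreshes | $H$ | $\sqrt H$ | $1$ |
| Responses, promptwise models | $dH^3N/\epsilon$ | $dH^{3/2}N/\epsilon$ | $dN/\epsilon$ |
| Responses, general models | $dH^4N^2/\epsilon^2$ | $dH^{3/2}N^2/\epsilon^2$ | $dN/\epsilon$ |

**Table 1: The cost of omitting KL.** Logarithms are suppressed, groups have two responses, and $d$ stands for the log covering number. The first two earlier bounds are Theorem C.29 of Bai et al. (2026a), stated for the full policy family. The third combines their Lemmas C.7 and C.21.

## 1 Introduction

Asynchronous reinforcement learning fits a learner to responses from an older behavior policy. The data describe only the histories that this policy visits, so the learner's movement must be limited. One option is to constrain each token's probability ratio. Another is to penalize the KL divergence from the behavior policy.

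Bai et al. (2026a) compare these options for score centering. Without KL, their analysis uses a token log-ratio radius of $1/(8H)$ and $O(H\log(N/\epsilon))$ refreshes. With KL, it uses a constant radius and $O(\log(N/\epsilon))$ refreshes. Both are sufficient conditions. The difference could therefore come from the algorithms or from their proofs.

We show that it comes from both. The unregularized guarantee remains true, up to logarithms, with $\sqrt H$ in place of $H$. This reduces the refresh count to $\sqrt H$ and the horizon factor in the response budget to $H^{3/2}$.

We then show that neither exponent can be lowered for models that nearly contain each population update. Without a penalty, the fit spends its radius on any token that appears correlated with reward. At a large radius, this carries the policy to responses that the data never covered. At a small radius, fitting noise in irrelevant tokens can be worth more than improving the answer, unless the batch contains $\Omega(dH)$ successes. One small model exhibits both failures, so tuning the radius cannot avoid them. With parameters shared across prompts, noise from an easy prompt also blocks progress on a hard one, which squares the dependence on $N/\epsilon$.

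RSC avoids these failures on the same models. Section 4 explains the upper bounds, Section 5 gives the construction, and Appendix A states and proves the theorems.

## 2 Related Work

**Score centering and token-level trust regions.** Marek and Ryabinin (2026) introduce SC. The closest work is Bai et al. (2026a), whose setting we adopt. Our upper bounds reuse their local improving policy, pair-moment calculation, promptwise comparator and two-level concentration. The new parts are the reward transfer at a larger radius, the accumulation of errors across rounds, and all the lower bounds.

The scale $H^{-1/2}$ for products of bounded likelihood ratios is familiar from advanced composition in differential privacy (Dwork et al., 2010). Bai et al. (2026b) use moments of history ratios to tolerate token mismatch of this size in a KL-regularized method. Li et al. (2025) use square-root growth of history shift to bound one-step surrogate error. Their exponent $3/2$ concerns that error, whereas ours counts responses.

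**Benefits of KL regularization.** Zhao et al. (2025) obtain fast statistical rates from KL curvature. Bai et al. (2026b) illustrate a benefit of proximal regularization with shared parameters. Huang et al. (2026) prove an exponential lower bound for REINFORCE with exact gradients in a bandit, and show that KL with reference resets preserves coverage. Our lower bounds have a different source: exact population updates are fast here, and the cost comes from fitting error on long responses.

Steps that maximize a noisy linear function are known to be sensitive to batch size (Hazan and Luo, 2016; Karimireddy et al., 2019). Our construction draws on the optimizer's curse (Smith and Winkler, 2006) and on entropic barriers in narrow channels (Zwanzig, 1992).

## 3 Methodology

### 3.1 Background: The Centered Objective

A prompt $x$ is drawn from a finite set. A response $Y=(a_1,\dots,a_H)$ follows a finite deterministic token tree and receives a reward $R(x,Y)\in\{0,1\}$. Policies have full support, and $h_t=(x,a_{<t})$. Write $J_x(\pi)=\mathbb E_\pi[R\mid x]$ and $J=\mathbb E_xJ_x$. A policy $\pi$ is **accurate** if

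$$J(\pi)\ge V_N(\pi_0)-\epsilon,\qquad V_N(\pi_0)=\mathbb E_x\big[1-(1-J_x(\pi_0))^N\big].$$

In round $k$, the behavior policy is $\mu=\pi_k$. For a candidate $\pi$, define

$$\rho_t=\frac{\pi(a_t\mid h_t)}{\mu(a_t\mid h_t)},\qquad A_t=\mathbb E_\mu[R\mid h_{t+1}]-\mathbb E_\mu[R\mid h_t].$$

A **clipping rule** is a weight $\omega(\rho)=\operatorname{clip}(\rho,c_{\rm low},c_{\rm high})$ with $0\le c_{\rm low}\le1\le c_{\rm high}\le\infty$. This covers unit weights, truncated importance weights and full token importance weights. With $F(\rho)=\int_1^\rho\omega(u)\,du/u$, the population surrogate is

$$\mathcal C_x(\pi)=\mathbb E_\mu\Big[\sum_tA_tF(\rho_t)\,\Big|\,x\Big],\qquad \mathcal C=\mathbb E_x\mathcal C_x.$$

Each round draws $m$ fresh prompts and a group of $G\ge2$ responses for each. Let $w_i$ be the reward of response $i$ minus its group mean. Put $Z_\pi=\sum_t(F(\rho_t)-\mathbb E_\mu[F(\rho_t)\mid h_t])$ and $\psi(\rho)=\rho\log\rho-\rho+1$. The empirical objective is

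$$\widehat{\mathcal W}(\pi)=\underbrace{\frac1{m(G-1)}\sum_iw_iZ_\pi(Y_i)}_{\widehat{\mathcal C}(\pi)}-\frac\beta{mG}\sum_{i,t}\psi(\rho_{i,t}).$$

SC uses $\beta=0$, and the RSC theorems of Bai et al. (2026a) use $\beta=2$. The trust region $\Gamma(\mu,r)$ contains all policies with $|\log\rho|\le r$ at every history and token. We take $0<r\le1$.

### 3.2 Two Descriptions of the Inner Fit

**Population oracle.** A $\zeta$-oracle returns a policy within $\zeta$ of maximizing $\mathcal C$ over $\Gamma(\mu,r)$. This is Assumption C.4 of Bai et al. (2026a).

**Empirical fitting.** Fix a model $\Pi$ containing $\pi_0$. An **exact fit** maximizes $\widehat{\mathcal W}$ over $\Pi\cap\Gamma(\mu,r)$. Ties are arbitrary, except that the fit returns $\mu$ when every $w_i$ is zero. An **adaptive schedule** chooses each round's $r,m,G$ from the past, before drawing that round's data.

The model is **$\eta$-complete** if, for every $\mu\in\Pi$ and $r$, some $\pi^\circ\in\Pi\cap\Gamma(\mu,r)$ satisfies

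$$\mathcal C_x(\pi^\circ)\ge\max_{\Gamma(\mu,r)}\mathcal C_x-\eta\quad\text{for every }x.$$

It is **promptwise** if using one member on some prompts and another member on the rest always gives a member. The full policy family is $0$-complete and promptwise. Every single-prompt model is promptwise.

Finally, $\mathcal N(\nu)$ bounds the radius-$\nu$ covering numbers of the sets $\Pi\cap\Gamma(\mu,r)$ at the radii used. Distance is measured by the supremum norm on token log-probabilities.

## 4 Analysis of Unregularized Score Centering

**The horizon enters through fitting error.** An exact population update at radius $r\le1/16$ raises a success probability $s$ by at least $rs(1-s)/5$, at every horizon (Lemma A.6). An inexact update is controlled only on behavior histories, and its error is amplified on learner histories. The second moment of the history ratio is at most $e^{2Hr^2}$. Accuracy $\zeta$ therefore supports a radius of order $\sqrt{\log(1/\zeta)/H}$.

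**Errors add linearly across rounds.** A total shortfall $E$ in success probability costs at most $2NE$ against best-of-$N$ (Lemma A.5). The angular argument used by Bai et al. (2026a) loses a further factor equal to the number of rounds. Removing that factor is needed for the exponent $3/2$.

**Each round needs a batch proportional to $H$.** The surrogate gain is of order $r$, while its noise per response is of order $r\sqrt H$. Resolving the gain costs a factor $H$ in each of $\widetilde O(\sqrt H)$ rounds (Theorem A.2).

## 5 Two Failure Modes Without KL

### 5.1 Setup of the Hard Instances

The instances depend on a prompt count $\kappa\in\{1,2\}$, an integer $1\le d\le H/4$ and a tail parameter $\Lambda$. Set

$$M=\lfloor H/2\rfloor,\qquad B=\lfloor H/(4d)\rfloor,\qquad \sigma=\sqrt{150\Lambda/M},\qquad \theta_0=\operatorname{logit}(8\epsilon/N).$$

**Responses and rewards.** Tokens are binary. A response contains one *answer* token, then $d$ *style* blocks of $B$ tokens, then a *format* block of $M$ tokens. Any remaining positions are deterministic padding. The response *passes* if the sum of its format tokens is within $M\sigma/10$ of $M/2$. Its reward is one exactly when it passes and its answer is $1$.

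There is a *hard* prompt. If $\kappa=2$, there is also an equally likely *easy* prompt.

**Policies.** Given the prompt, tokens are independent. The answer logit is $\theta$ on the hard prompt and $2+\chi$ on the easy prompt. Style block $j$ has logit $u_j$, and the format block has logit $z$.

Define *gates* $b_i=\theta_0+15\sigma i$ for $i\in\mathbb Z$, and the periodic width

$$W(y)=\tfrac13\operatorname{dist}\Big(y,\ \bigcup_i[b_i,b_i+5\sigma]\Big).$$

The model is

$$\Pi=\big\{(\theta,\chi,u,z):\ \chi\ge0,\ \ \|u\|_\infty\le W(\theta+\chi/2),\ \ z\in\{-\sigma,0,\sigma\}\big\},$$

with $\chi$ fixed at zero if $\kappa=1$. Training starts at $(\theta_0,0,0,0)$. We write $y=\theta+\chi/2$.

### 5.2 Score Centering Collapses at Large Radii

When $z=0$, almost every response passes. The empirical surrogate is nevertheless monotone in $z$, with a direction set by noise. Once the radius permits $z=\pm\sigma$, the fit chooses one of these values. Almost no response passes afterward, and training stops. Useful rounds must therefore have radius below $\sigma$ (Lemma A.11).

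### 5.3 Score Centering Stalls at Small Batches

Raising the answer logit by one requires crossing about $1/(15\sigma)$ gates. Just beyond a gate, the model forces $u=0$. Stepping away from the gate instead lets the fit exploit noise in all $d$ style blocks. The answer gain and the noise gain both scale with the radius, so shrinking the radius does not help. Each crossing requires a large batch (Lemma A.12).

With KL, moving a block has a quadratic cost proportional to its length. The expected gain from fitting noise is then $O(d/m)$, regardless of $H$.

## 6 Conclusion and Future Work

In the setting studied here, unregularized score centering has worst-case horizon exponents $1/2$ for refreshes and $3/2$ for responses. These are half the exponents previously proved for the full policy family, and KL removes both on our hard instances.

The lower bounds concern surrogate maximization with one radius for all tokens. They do not cover early-stopped gradient methods, which may regularize implicitly. The sample lower bound uses a nonconvex model, and we do not prove one for the full tabular family. Determining the exponent for convex models is a natural next question.

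## Appendix A: Upper and lower bounds without KL regularization

Section A.1 states the results. Section A.2 converts surrogate gain into reward, and Section A.3 controls sampling error. Section A.4 proves the lower bounds and the comparison with RSC.

### A.1 Setup and main results

Throughout, $N\ge16$, $0<\epsilon\le1/32$ and $\lambda=\log(NH/\epsilon)$. The symbols $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may differ between occurrences. Every result holds for every clipping rule.

**Theorem A.1 (Refresh complexity).** Let $C\lambda\le\Lambda\le cH$ and $\zeta=e^{-\Lambda}$.

(a) Set $r=\frac12\sqrt{\Lambda/H}$ and $K=\lceil30r^{-1}\log(2N/\epsilon)\rceil$. On every instance, every $\zeta$-oracle produces an accurate $\pi_K$.

(b) There are a single-prompt instance and a $\zeta$-oracle such that, for every sequence of radii, no $\pi_k$ with $k<c\sqrt{H/\Lambda}\log N$ is accurate.

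The two counts agree up to constants when $1/\epsilon$ is polynomial in $N$.

**Theorem A.2 (Sample upper bound).** Let $0<\delta<1$, and set

$$r=\frac1{400\sqrt{H\lambda}},\quad K=\Big\lceil\frac{48}r\log\frac{2N}\epsilon\Big\rceil,\quad \nu=\frac{c\epsilon}{NKH},\quad \ell=\log\frac{4K\mathcal N(\nu)^2}\delta.$$

Suppose $\Pi$ is $\eta$-complete and each $\pi_{k+1}$ is within $\eta$ of maximizing $\widehat{\mathcal C}$ over $\Pi\cap\Gamma(\pi_k,r)$, where $\eta\le c\epsilon/(NK)$. Put $\kappa=1$ if $\Pi$ is promptwise and $\kappa=2$ otherwise. If

$$m\ge C\ell\left[\frac K\epsilon+\frac HG\Big(\frac{N\log(N/\epsilon)}\epsilon\Big)^\kappa\right],$$

then $\pi_K$ is accurate with probability at least $1-\delta$. A sufficient total response count is therefore $\widetilde O\big(\ell\,[GH/\epsilon+H^{3/2}(N/\epsilon)^\kappa]\big)$.

**Theorem A.3 (Sample lower bound and separation).** Let $\kappa\in\{1,2\}$, $C\lambda\le\Lambda\le cH$ and $C\lambda\le d\le H/4$. If $\kappa=2$, assume also that $\epsilon\ge e^{-N}$ and $G=2$. The model of Section 5.1 is $e^{-\Lambda}$-complete and has $\mathcal N(\nu)\le3\lceil4/\nu\rceil^{d+2}$. Exact fitting on it satisfies the following.

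(a) Let $\beta=0$, and use any adaptive schedule that draws at most $T\le e^\Lambda$ responses. With probability at least $9/10$, no $\pi_k$ with $k<c\sqrt{H/\Lambda}\log N$ is accurate. If also

$$T\le\frac{c\,dH^{3/2}}{\sqrt\Lambda}\Big(\frac N\epsilon\Big)^\kappa,\tag{1}$$

then with probability at least $9/10$ no iterate is accurate.

(b) Let $\beta=2$, $r=1/2$, $G=2$, $K=\lceil200\log(N/\epsilon)\rceil$ and $m=\lceil CdNK/\epsilon\rceil$. Then $J(\pi_K)\ge V_N(\pi_0)$ with probability at least $9/10$.

For $\Lambda=\Theta(\lambda)$ and $G=2$, these models meet the hypotheses of Theorem A.2, and (1) matches its budget up to logarithms.

### A.2 Outer-loop reward improvement

Fix $\mu$ and a prompt $x$, and put $s=J_x(\mu)$. Expectations are conditional on $x$ unless we write $\mathbb E_x$. At a history $h$, define

$$\alpha_h=\mathbb E_\mu[|A|\mid h],\qquad l_h=\mathbb E_\mu[A(\rho-1)\mid h],\qquad \mathcal C_h=\mathbb E_\mu[AF(\rho)\mid h].$$

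Let $\alpha_x=\sum_t\mathbb E_\mu\alpha_{h_t}$ denote the total over the response, and let $L_t=\prod_{j<t}\rho_j$.

**Lemma A.4 (Local bounds, adapted from Bai et al., 2026a).** For $r\le1/16$ and $\pi\in\Gamma(\mu,r)$:

1. $|l_h-\mathcal C_h|\le r^2\alpha_h$, and $|l_h|,|\mathcal C_h|\le2r\alpha_h$.
2. $\max_{\Gamma(\mu,r)}\mathcal C_h\ge3r\alpha_h/8$.
3. $J_x(\pi)-s=\sum_t\mathbb E_\pi l_{h_t}$.
4. $s(1-s)\le\alpha_x$ and $s(1-s)\le e^r\sum_t\mathbb E_\pi\alpha_{h_t}$.
5. $\mathbb E_\mu L_t^2\le e^{2Hr^2}$.

*Proof.* The weight $\omega(u)$ lies between $1$ and $u$, so $\log\rho\le F(\rho)\le\rho-1$. Together with $\rho-1-\log\rho\le r^2$, this gives part 1.

For part 2, take $\rho=1+\frac12(1-e^{-r})(\operatorname{sign}A-\mathbb E_\mu[\operatorname{sign}A\mid h])$. This ratio is normalized and feasible, and it gives $l_h\ge(r/2-r^2/4)\alpha_h$. Now apply part 1.

Part 3 is the performance-difference identity (Kakade and Langford, 2002). It follows from $\sum_tA_t=R-s$ and $l_h=\mathbb E_\pi[A\mid h]$.

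The function $v(1-v)$ is $1$-Lipschitz on $[0,1]$ and vanishes at $R$. Thus $s(1-s)\le\sum_t|A_t|$ on every path, and averaging gives part 4.

Part 5 follows from $\mathbb E_\mu[\rho^2\mid h]\le1+(e^r-1)^2\le1+2r^2$. ∎

The next lemma accumulates one-round shortfalls.

**Lemma A.5 (Linear accumulation).** Suppose $s_k\in[0,1]$ and

$$s_{k+1}\ge s_k+\gamma s_k(1-s_k)-\Delta_k,$$

with $0<\gamma\le1$ and $\Delta_k\ge0$. If $K\ge6\gamma^{-1}\log(2N/\epsilon)$, then

$$1-(1-s_0)^N-s_K\le\frac\epsilon2+\min\Big\{1,\ 2N\sum_{k<K}\Delta_k\Big\}.$$

*Proof.* Put $E=\sum_{k<K}\Delta_k$. The left side is at most $\min\{1,Ns_0\}$, so we may assume $s_0>\max\{\epsilon/(2N),2E\}$.

The sequence $q_k=s_k+\sum_{j<k}\Delta_j$ is nondecreasing. Hence $s_k\ge q_k-E\ge q_k/2$, and also $1-s_k\ge1-q_k$. If $q_K<1$, every step therefore satisfies

$$q_{k+1}\ge q_k+\tfrac\gamma2q_k(1-q_k).$$

Such a step multiplies the odds by at least $1+\gamma/2\ge e^{\gamma/3}$. The final odds are then at least $2N/\epsilon$. Whether or not $q_K<1$, we obtain $q_K\ge1-\epsilon/2$, so $s_K\ge1-\epsilon/2-E$. ∎

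**Lemma A.6 (Progress from local gaps).** Let $r\le1/16$ and $\pi\in\Gamma(\mu,r)$. Put $g_h=\max_{\Gamma(\mu,r)}\mathcal C_h-\mathcal C_h(\pi)\in[0,1]$. Then

$$J_x(\pi)-s\ge\frac r5s(1-s)-\sum_t\mathbb E_\mu[L_tg_{h_t}].$$

*Proof.* Parts 1 and 2 of Lemma A.4 give $l_h\ge r\alpha_h/4-g_h$. Sum under $\pi$, and use parts 3 and 4 with $e^{-r}/4\ge1/5$. ∎

*Proof of Theorem A.1(a).* The trust region is a product over histories, so the oracle guarantees $\mathbb E_x\sum_t\mathbb E_\mu g_{h_t}\le\zeta$. Cauchy–Schwarz and $g_h^2\le g_h$ give

$$\mathbb E_x\sum_t\mathbb E_\mu[L_tg_{h_t}]\le\sqrt{He^{2Hr^2}\zeta}=\sqrt H\,e^{-\Lambda/4}.$$

Lemmas A.5 and A.6, with $\gamma=r/5$, bound the final reward deficit by $\epsilon/2+2NK\sqrt He^{-\Lambda/4}$. This is at most $\epsilon$ because $\Lambda\ge C\lambda$. ∎

The sample bound needs a transfer that also applies when the fit attains only a constant fraction of the available gain.

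**Lemma A.7 (Transfer at a square-root radius).** For $r=1/(400\sqrt{H\lambda})$ and $\pi\in\Gamma(\mu,r)$,

$$J_x(\pi)-s\ge\mathcal C_x(\pi)-r\alpha_x/8-e^{-5\lambda}.$$

*Proof.* Under $\mu$, each $\log\rho_t$ lies in $[-r,r]$ and has conditional mean in $[-r^2,0]$. Since $Hr^2\le1/80$, the Azuma–Hoeffding inequality gives

$$\Pr_\mu(|\log L_t|>1/40)\le2\exp\Big(-\frac1{12800Hr^2}\Big)\le e^{-12\lambda}.$$

Outside this event, $|L_t-1|\le1/32$. Also $\mathbb E_\mu(L_t-1)^2\le1$ and $\alpha_h\le1$. Applying Cauchy–Schwarz on the exceptional event gives

$$\mathbb E_\mu[|L_t-1|\alpha_{h_t}]\le\tfrac1{32}\mathbb E_\mu\alpha_{h_t}+e^{-6\lambda}.$$

By Lemma A.4,

$$J_x(\pi)-s=\sum_t\mathbb E_\mu[L_tl_{h_t}]\ge\mathcal C_x(\pi)-r^2\alpha_x-\frac r{16}\alpha_x-2rHe^{-6\lambda}.$$

The claim follows from $r\le1/16$ and $H\le e^\lambda$. ∎

### A.3 Inner fitting and statistical accuracy

Use the parameters of Theorem A.2, and define the shortfall

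$$\Delta_\pi(x)=\big[r\alpha_x/4-\eta-\mathcal C_x(\pi)\big]_+.$$

Lemma A.7 and part 4 of Lemma A.4 imply

$$J_x(\pi)-s\ge\frac r8s(1-s)-\Delta_\pi(x)-\eta-e^{-5\lambda}.\tag{2}$$

**Lemma A.8 (Pair moments, adapted from Bai et al., 2026a).** For $\pi,\tilde\pi\in\Gamma(\mu,r)$, let $Z=Z_{\tilde\pi}-Z_\pi$. For two independent responses to $x$, put $\mathcal H=\frac12(R-R')(Z-Z')$. Then

$$\mathbb E\mathcal H=\mathcal C_x(\tilde\pi)-\mathcal C_x(\pi),\qquad|\mathcal H|\le5Hr,\qquad\mathbb E\mathcal H^2\le100Hr^2\min\{1,\alpha_x\}.$$

*Proof.* Write $Z=\sum_t\xi_t$, with partial sums $Z_t$. The $\xi_t$ are martingale differences bounded by $4re^r\le b:=5r$. This gives the range bound, and $\mathbb E[R\xi_t]=\mathbb E[A_t\xi_t]$ gives the mean. Telescoping the square gives

$$\mathbb E[RZ^2]=\sum_t\mathbb E[2A_tZ_{t-1}\xi_t+R\xi_t^2]\le Hb^2(2\alpha_x+s).$$

Likewise, $\mathbb E[(1-R)Z^2]\le Hb^2(2\alpha_x+1-s)$. Therefore

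$$\mathbb E\mathcal H^2\le\mathbb E[(R-R')^2Z^2]=(1-s)\mathbb E[RZ^2]+s\mathbb E[(1-R)Z^2]\le4Hb^2\alpha_x.$$

The first inequality also gives $\mathbb E\mathcal H^2\le\mathbb EZ^2\le Hb^2$. ∎

**Lemma A.9 (Uniform fitting certificate).** Suppose $\Xi=H\ell/(mG)\le1$. Conditional on the past, with probability at least $1-\delta/K$, the fitted policy $\pi$ satisfies

$$\mathbb E_x\min\{1,2N\Delta_\pi(x)\}\le C\big[\ell/m+N(\eta+H\nu+r\,\Xi^{1/\kappa})\big].$$

*Proof.* **Step 1: choose a comparator.** Let $\pi^\circ$ be given by completeness, so $\mathcal C_x(\pi^\circ)\ge3r\alpha_x/8-\eta$. Fix a candidate $\pi$. If $\kappa=2$, put $\tilde\pi=\pi^\circ$. If $\kappa=1$, let $\tilde\pi$ equal $\pi^\circ$ where $\Delta_\pi>0$ and equal $\pi$ elsewhere. In both cases, $\tilde\pi\in\Pi\cap\Gamma(\mu,r)$ and

$$D(x):=\mathcal C_x(\tilde\pi)-\mathcal C_x(\pi)\ge\Delta_\pi(x)-\eta.$$

For $\kappa=2$, we use $\mathbb E[\mathcal H^2\mid x]\le100Hr^2$. For $\kappa=1$, either $\mathcal H$ vanishes at $x$ or $D(x)\ge r\alpha_x/8$. In that case $\mathbb E[\mathcal H^2\mid x]\le800HrD(x)$ at every prompt.

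**Step 2: concentrate for a fixed candidate.** Let $\overline D$ average $D$ over the sampled prompts, and put $\widehat D=\widehat{\mathcal C}(\tilde\pi)-\widehat{\mathcal C}(\pi)$. Given the prompts, $\widehat D$ is an average over pairings of means of $m\lfloor G/2\rfloor$ independent kernels. Jensen's inequality for the exponential moment transfers Bernstein's bound to this average (Hoeffding, 1963). With probability at least $1-e^{-\ell}$,

$$\overline D-\widehat D\le Cr\Xi+\begin{cases}C\sqrt{r\Xi\,\overline D},&\kappa=1,\\ Cr\sqrt\Xi,&\kappa=2.\end{cases}$$

In both cases, $\overline D\le2[\widehat D]_++Cr\Xi^{1/\kappa}$.

The capped loss lies in $[0,1]$. Bernstein's inequality over prompts bounds its mean by twice its sample mean plus $C\ell/m$, except with probability $e^{-\ell}$. Its sample mean is at most $2N(\overline D+\eta)$.

**Step 3: extend to the fitted policy.** The cover divides the pairs $(\tilde\pi,\pi)$ into at most $\mathcal N(\nu)^2$ cells. Choose one pair from each nonempty cell before sampling, and apply Step 2 to these pairs. The total failure probability is at most $\delta/K$.

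The functions $\mathcal C_x$, $\Delta_\pi(x)$ and $\widehat{\mathcal C}$ are $CH$-Lipschitz in the policy. For the last, use $\sum_i|w_i|\le m(G-1)$. Passing to any pair therefore adds at most $CNH\nu$ to the bound. Finally, the fitted policy has $\widehat D\le\eta$. ∎

*Proof of Theorem A.2.* Apply Lemma A.5 to (2) with $\gamma=r/8$. The final reward deficit is at most

$$\frac\epsilon2+2NK(\eta+e^{-5\lambda})+\sum_{k<K}\mathbb E_x\min\{1,2N\Delta_{\pi_{k+1}}(x)\}.$$

The middle term is at most $\epsilon/4$. With probability at least $1-\delta$, Lemma A.9 holds in every round. Since $Kr\le C\log(N/\epsilon)$, the choices of $m$, $\eta$ and $\nu$ make the last sum at most $\epsilon/4$. ∎

### A.4 Lower bounds and comparison with KL regularization

We use the instances of Section 5.1. The condition $\Lambda\le cH$ ensures $\sigma\le1/120$. Every style or format token then has a probability $p\in[1/3,2/3]$, so $p(1-p)\ge1/5$.

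#### A.4.1 Properties of the instances

**Binary tokens.** Shift a token's logit by $\tau$, changing its probability from $p$ to $p'$. The two log-ratios have opposite signs and differ by $\tau$. The feasible shifts at radius $r$ therefore form an interval that contains $[-r,r]$ and is contained in $[-2r,2r]$.

An upward shift is at most $r+(p'-p)/p\le r+r(1-p)/p$. In particular, $\chi$ rises by at most $1.2r$ in one round, and $y$ rises by at most $2.6r$. By symmetry, both values $z=\pm\sigma$ become feasible from $z=0$ at a common radius $r_*\le\sigma$.

The token's centered potential is $(a-p)\varphi(\tau)$, where $\varphi=F(\rho(1))-F(\rho(0))$. On the feasible interval,

$$\varphi(0)=0,\qquad\varphi'(\tau)=(1-p')\,\omega(\rho(1))+p'\,\omega(\rho(0))\in[e^{-r},e^r].\tag{3}$$

Treat each prompt's answer as a block of its own. The empirical reward objective then separates over blocks:

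$$m(G-1)\widehat{\mathcal C}=\sum_bS_b\varphi_b(\tau_b),\qquad S_b=\sum_iw_i\sum_{t\in b}(a_{i,t}-p_b).\tag{4}$$

Write $S_0$ for the hard answer, $S_1,\dots,S_d$ for the style blocks, and $S_{\rm f}$ for the format block.

Let $Q_{\rm h}$ and $Q_{\rm e}$ be the sums of $w_i^2$ on the hard and easy prompts, and put $Q=Q_{\rm h}+Q_{\rm e}$. In a group with $j$ successes, $\sum w_i=0$ and $\sum w_i^2=\sum[w_i]_+=j(G-j)/G$. Hence $|S_0|\le Q_{\rm h}$, and $Q_{\rm h}$ is at most the number of hard successes.

**Passing probabilities.** At $z=\pm\sigma$, the mean format sum differs from $M/2$ by $\frac M2\tanh\frac\sigma2\ge M\sigma/5$. Hoeffding's inequality gives

$$\Pr(\text{not pass}\mid z=0),\ \ \Pr(\text{pass}\mid z=\pm\sigma)\ \le\ 2e^{-M\sigma^2/50}\le e^{-2\Lambda}.\tag{5}$$

**Lemma A.10 (Completeness and the benchmark).** The model is $e^{-\Lambda}$-complete, with $\mathcal N(\nu)\le3\lceil4/\nu\rceil^{d+2}$. Every accurate member has $z=0$ and $\theta\ge\theta_0+\log(3N/8)>\theta_0+1$.

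*Proof.* **Step 1: completeness.** Suppose $\mu$ has $z=0$. Style tokens have zero advantage. A format token has $|A_t|$ at most the change in the conditional probability of not passing, so $\mathbb E_\mu|A_t|\le2e^{-2\Lambda}$. Since $|F|\le2$, the format block contributes at most $2He^{-2\Lambda}$ in absolute value, for any policy in $\Gamma(\mu,r)$.

The answer contributes $p(1-p)\Pr(\text{pass})\varphi(\tau)$, which increases with $\tau$. Thus any feasible policy with maximal answer shifts is within $4He^{-2\Lambda}\le e^{-\Lambda}$ of optimal at each prompt. To obtain such a policy in $\Pi$, truncate $u$ to the new width. This moves each coordinate by at most $2.6r/3$, which is feasible.

If $z\ne0$, then $\mathbb E_\mu|A_t|\le2J_x(\mu)\le2e^{-2\Lambda}$ at every position. The maximum is then at most $4He^{-2\Lambda}$, so $\mu$ itself suffices.

**Step 2: covering.** Each continuous parameter ranges over an interval of length at most $4$, and log-probabilities are $1$-Lipschitz in logits. Choose one point from each nonempty grid cell of side $\nu$, for each value of $z$.

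**Step 3: the benchmark.** On the hard prompt, $NJ_x(\pi_0)\in[7\epsilon,8\epsilon]$, and $8\epsilon\le1/4$. Its best-of-$N$ value therefore lies in $[6\epsilon,1/4]$. On the easy prompt, that value is at least $1-e^{-N}\ge1-\epsilon$. For either $\kappa$, accuracy forces hard success probability at least $3\epsilon$. The claim follows from (5) and the definition of $\theta_0$. ∎

#### A.4.2 Large radii

*Proof of Theorem A.1(b).* Take $\kappa=d=1$. At $z=0$, the oracle keeps $u=0$ and maximizes the answer shift. It also sets $z=\sigma$ whenever $r\ge r_*$. At $z=\sigma$, it returns $\mu$. Step 1 of Lemma A.10 shows that these outputs have gap at most $\zeta$.

Every round before an accurate iterate thus has $r<r_*$ and raises $\theta$ by at most $2\sigma$. At least $\log(3N/8)/(2\sigma)$ rounds are needed. ∎

Sampling noise produces the same collapse under exact fitting.

**Lemma A.11 (Useful rounds have small radii).** In Theorem A.3(a), the following holds except with probability $e^{-\Lambda}+M^{-1/2}$. Every round that changes the policy before an accurate iterate has $z=0$ and $r<r_*$.

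*Proof.* By (5), except with probability $Te^{-2\Lambda}\le e^{-\Lambda}$, every response drawn at $z=0$ passes and none drawn at $z\ne0$ passes. On this event, rewards equal answers at $z=0$. A run that reaches $z\ne0$ stays at that inaccurate policy forever.

Consider the first round with $z=0$, $r\ge r_*$ and a group containing both answers. Compute $S_{\rm f}$ with answers in place of rewards. Condition on the past, the prompts and answers, and the format tokens of all responses but one of nonzero weight. This statistic vanishes for at most one value of a $\operatorname{Binomial}(M,1/2)$ variable, which has probability at most $M^{-1/2}$.

Outside the two exceptional events, the actual $S_{\rm f}$ is nonzero in this round. The model places no joint constraint on $z$ and the other parameters. By (3) and (4), the fit chooses $z=\sigma\operatorname{sign}S_{\rm f}$ and never moves again. Earlier rounds with $r\ge r_*$ have all $w_i=0$ and do not move. ∎

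#### A.4.3 Small batches

The next lemma gives a requirement for crossing a gate that does not depend on the radius.

**Lemma A.12 (The cost of a gate).** There is an absolute constant $c_0>0$ with the following property. Consider an unregularized round with $z=0$ and $r<r_*$. Except with conditional probability $e^{-3d/128}$, an exact fit that moves from $y<b_i$ to $y'\ge b_i$ requires

$$Q_{\rm h}^2\ge c_0\,dH\,Q>0.\tag{6}$$

*Proof.* **Step 1: compare with a backward step.** Let $(\theta',\chi',u',0)$ be the fit. It moves, so $Q>0$. Since $y'-y\le2.6r$, we have $y'\in[b_i,b_i+5\sigma]$ and hence $u'=0$. The current policy has $\|u\|_\infty\le2.6r/3$.

Consider the competitor

$$\theta''=\theta-r,\qquad\chi''=\chi',\qquad u_j''=\frac r8\operatorname{sign}S_j,\qquad z''=0.$$

Because $\chi'-\chi\in[-2r,1.2r]$, it satisfies $0.4r\le b_i-y''\le4.6r\le5\sigma$. Thus $W(y'')=(b_i-y'')/3\ge r/8$, and the competitor belongs to $\Pi$. It is feasible because $|u_j''-u_j|\le r/8+2.6r/3\le r$.

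By (3) and (4), optimality of the fit implies

$$e^{-r}\frac r8\sum_{j=1}^d|S_j|\le3re^r|S_0|,\qquad\text{so}\qquad\sum_{j=1}^d|S_j|\le25Q_{\rm h}.\tag{7}$$

**Step 2: bound the noise from below.** Condition on the past and on this round's prompts and rewards, with $Q>0$. Style tokens are independent of these prompts and rewards. Hence $S_1,\dots,S_d$ are independent and centered, with variances at least $QB/5$.

A Bernoulli variable with $p(1-p)\ge1/5$ has negative fourth cumulant, so $\mathbb ES_j^4\le3(\mathbb ES_j^2)^2$. The Paley–Zygmund inequality gives $\Pr(S_j^2\ge QB/20)\ge3/16$. By the Chernoff bound, at least $3d/32$ blocks meet this threshold, except with probability $e^{-3d/128}$. In that case,

$$\sum_{j=1}^d|S_j|\ge\frac d{50}\sqrt{QB}.$$

Combining this with (7) and $B\ge H/(8d)$ proves (6). ∎

#### A.4.4 Proof of Theorem A.3(a)

Lemma A.10 gives the stated properties of the model. Lemmas A.10 and A.11 give the refresh bound, since each useful round raises $\theta$ by at most $2\sigma$. It remains to prove the sample bound. Under (1), there are at most $T\le e^{3\lambda}$ rounds.

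**Step 1: control the counts.** Consider a round with $n$ responses that starts at $z=0$ and $y<\theta_0+1$. Its hard success probability is at most $e^\theta\le C(\epsilon/N)e^{-\chi/2}$. Thus $Q_{\rm h}$ is bounded by a binomial count with mean at most

$$q_{\rm h}=Cn(\epsilon/N)e^{-\chi/2}.$$

For $\kappa=1$, this count is the number of successes. For $\kappa=2$, it is the number of hard pairs containing a success.

For $\kappa=2$, the number of easy pairs with unequal rewards is $2Q_{\rm e}$. An easy response succeeds with probability at least $1/2$ and fails with probability at least $ce^{-\chi}$. Hence $\mathbb EQ_{\rm e}\ge q_{\rm e}:=cne^{-\chi}$.

Chernoff bounds give, except with probability $2e^{-2\Lambda}$,

$$Q_{\rm h}\le2q_{\rm h}+C_1\Lambda,\qquad Q_{\rm e}\ge q_{\rm e}/2-C_1\Lambda.\tag{8}$$

Here $C_1$ is absolute, and the second bound is used only for $\kappa=2$.

Now take a union bound over rounds. Lemmas A.11 and A.12 and the bounds (8) hold wherever they apply, except with probability

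$$3e^{-\Lambda}+M^{-1/2}+e^{3\lambda-3d/128}\le1/10.$$

We work on the complementary event.

**Step 2: bound the batch at one gate.** Suppose such a round crosses a gate with $r<r_*$. By (6) and $\Lambda\le cH$, we have $Q_{\rm h}\ge c_0dH\ge2C_1\Lambda$. Then (8) gives $Q_{\rm h}\le4q_{\rm h}$. For $\kappa=1$, this yields $n\ge c\,dHN/\epsilon$.

For $\kappa=2$, we also have $Q=Q_{\rm h}+Q_{\rm e}\ge q_{\rm e}/2$. Substituting in (6) gives $16q_{\rm h}^2\ge c_0dHq_{\rm e}/2$. The factors $e^{-\chi}$ cancel, leaving $n\ge c\,dH(N/\epsilon)^2$.

**Step 3: sum over gates.** An accurate iterate has $y\ge\theta>\theta_0+1$. The run must first cross all $\lfloor1/(15\sigma)\rfloor\ge c\sqrt{H/\Lambda}$ gates in $(\theta_0,\theta_0+1]$. By Lemma A.11, each crossing has $z=0$ and $r<r_*$. The crossings occur in distinct rounds, because $y$ rises by at most $2.6\sigma$ in each. Summing the bound of Step 2 contradicts (1) when its constant is small enough. ∎

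#### A.4.5 Proof of Theorem A.3(b)

Fix a round with $z=0$. Except with probability $2me^{-2\Lambda}$, all its responses pass. We may therefore analyze the statistics with rewards replaced by answers, and add this probability at the end.

**Step 1: KL limits the gain from noise.** Consider a style or format block with $n_b$ tokens. Along any feasible shift, both token probabilities stay above $e^{-1/2}/3>1/5$. Thus $|\log\rho|\ge|\tau|/5$ for both outcomes. Since $\psi(\rho)\ge0.3\log^2\rho$ on the trust region, we have $\psi(\rho)\ge\tau^2/100$. The block's contribution to $\widehat{\mathcal W}$ is at most

$$\frac{2|S_b||\tau|}m-\frac{n_b\tau^2}{50}\le\frac{50S_b^2}{m^2n_b}.\tag{9}$$

Let $U$ be the sum of the right side over these $d+1$ blocks. Since $Q\le m/2$, we have $\mathbb ES_b^2\le mn_b/8$ and $\mathbb EU\le7(d+1)/m$. By Markov's inequality, $U\le\epsilon/(100N)$ except with probability $CdN/(\epsilon m)$.

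Choosing $z\ne0$ requires a nonnegative format contribution. By (9), this forces $|S_{\rm f}|/m\ge M\sigma/100$ and hence $U\ge M\sigma^2/200>1$. The fit therefore keeps $z=0$.

**Step 2: the hard answer improves.** Suppose $\theta_0\le\theta\le1$. Let $p$ be the hard answer probability, so $v=p(1-p)\ge4\epsilon/N$. If $X_a$ counts hard responses with answer $a$, the hard answer contributes

$$f(\tau)=\frac1m\big[Q_{\rm h}\varphi(\tau)-X_1\psi(\rho(1))-X_0\psi(\rho(0))\big].$$

The counts $Q_{\rm h},X_1,X_0$ are sums of $m$ independent variables in $[0,2]$. Their means are $mv/\kappa$, $2mp/\kappa$ and $2m(1-p)/\kappa$. By Chebyshev's inequality, all three are within $10\%$ of their means except with probability $C/(mv)$.

For $\tau\ge0$, equation (3) gives $\varphi(\tau)\ge\tau e^{-\tau}$. If $v_t\le ve^t$ denotes the Bernoulli variance at logit $\theta+t$, then

$$p\,\psi(\rho(1))+(1-p)\psi(\rho(0))=\int_0^\tau t\,v_t\,dt\le\tfrac12ve^\tau\tau^2.$$

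Consequently, for every $\tau\in[1/8,1/4]$,

$$f(\tau)\ge\frac{v\tau}\kappa\big(0.9e^{-\tau}-1.1\tau e^\tau\big)\ge\frac v{48}.$$

Let the fit have hard shift $\hat\tau$ and easy parameter $\chi'$. The period of $W$ is $15\sigma\le1/8$, so some $\tau\in[1/8,1/4]$ makes $\tau+(\chi'-\chi)/2$ a multiple of it. The policy $(\theta+\tau,\chi',u,0)$ is then a feasible member of $\Pi$, with the same easy contribution as the fit. Comparing the two gives

$$f(\hat\tau)\ge v/48-U\ge v/100.$$

On the other hand, $f(\hat\tau)\le1.1e^{1/2}v[\hat\tau]_+\le2v[\hat\tau]_+$. Hence $\hat\tau\ge1/200$.

**Step 3: combine the rounds.** The total failure probability is at most $CKdN/(\epsilon m)+2Kme^{-2\Lambda}\le1/10$. Outside this event, $z$ remains zero. The logit $\theta$ rises by at least $1/200$ whenever it lies in $[\theta_0,1]$. From above $1$, a step of radius $1/2$ leaves it nonnegative. Since $\theta_0\ge-\log(N/\epsilon)$, we obtain $\theta_K\ge0$.

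The final hard success probability is at least $0.49$. The easy success probability is at least $0.87$, because $\chi\ge0$. Step 3 of Lemma A.10 gives $V_N(\pi_0)\le1/4$ for $\kappa=1$ and $V_N(\pi_0)\le5/8$ for $\kappa=2$. In both cases, $J(\pi_K)\ge V_N(\pi_0)$. ∎
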